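\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\emph{proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Guarded multi-gradient learning to optimize\\ with optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarded multi-gradient learning to optimize (GML2O) method of Yang, Yang and Tang protects a learned optimizer for $M$ objectives by comparing its exact objective values with those of a stochastic fallback update. We keep this guard and use the same kind of information to steer the fallback. For every learned optimizer, the resulting method never increases any objective, and its criticality measure tends to zero almost surely whenever the batch size tends to infinity. No bound on the gradients is needed. The method reaches accuracy $\epsilon$ with $O(M+T(M^{2/3}+\sigma^2/\epsilon^2))$ single-objective stochastic gradients, where $T=L\Gamma/\epsilon^2$, $L$ is the smoothness constant, $\Gamma$ is the initial gap and $\sigma^2$ is the variance. We prove that this is optimal among randomized methods whose total deterioration is at most $\Gamma$. We also prove that such a method needs $\Omega(MT(1+\sigma^2/\epsilon^2))$ stochastic gradients if it evaluates the objective vector only $o(T)$ times. When noise dominates, the values used by the guard are thus worth a factor $M$ in samples.
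\end{abstract}

\section{Introduction}
Multi-objective optimization (MOO) looks for points at which no objective can be improved without harming another. In multi-task learning \cite{sener} each objective is the loss of one task. The number $M$ of objectives may be large, and their gradients are known only through samples.

The simplest approach is scalarization. It finds a Pareto critical point with a number of steps that does not depend on $M$, but some objectives may grow along the way. Multi-gradient methods instead seek a direction along which all objectives decrease \cite{fs,fvv}, and they pay for it with $M$ gradients per step. Their stochastic versions are biased, and the bias is controlled by growing batches \cite{lv}, gradient tracking \cite{moco} or double sampling \cite{sdm}. For growing batches, Chen \cite{chen} recently obtained the rate $\widetilde O(M/K)$ after $K$ iterations, and Yang \cite{pasmg} chose a separate batch size for each objective. Variance reduction gives better rates under mean-square smoothness of the samples \cite{clip}, which we do not assume. Several methods use fewer gradients per step, by storing old gradients \cite{ot}, sampling objectives \cite{sdm}, updating weights periodically \cite{psmgd} or reading weights from the losses \cite{famo}. They do not guarantee that every objective decreases.

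Yang, Yang and Tang \cite{yyt} proposed to learn the update direction. Building on safeguards for a single objective \cite{heaton,guard}, their GML2O method accepts a learned update only if it beats a dynamic sampling stochastic multiple gradient (DSSMG) step. Their main theorem shows that a weighted series of squared criticality measures has finite expectation. Two limitations remain. 1) The theorem needs bounded gradients and bounded gradient estimates, and it only shows that a subsequence of the measures tends to zero. 2) The guard evaluates all objectives exactly but uses the values for a single comparison, so the fallback still samples every gradient equally often.

In this paper the values decide which gradient is sampled next. We call the new fallback the value-guided multi-gradient (VGMG) method, and its guarded combination with a learned optimizer VGML2O. Our results are the following.

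$\bullet$ For every learned optimizer, VGML2O never increases any objective. The whole sequence of criticality measures tends to zero almost surely, however slowly the batch size $N_k$ tends to infinity. The conclusion of \cite{yyt} follows without the boundedness assumptions. With $O(MN_k)$ stochastic gradients per iteration, the noise term is $\sigma^2/(MN_k)$, compared with $M\sigma^2/N_k$ in \cite{chen}.

$\bullet$ Accuracy $\epsilon$ costs $O(M+T(M^{2/3}+\sigma^2/\epsilon^2))$ stochastic gradients, where $T=L\Gamma/\epsilon^2$. The bound of \cite{chen} gives $O(MT(1+M\sigma^2/\epsilon^2))$ in the same count. Our term of order $\epsilon^{-4}$ is the one for a single objective, without even a logarithm of $M$. The price is a larger number of objective evaluations.

$\bullet$ All three terms are optimal for methods that keep the objectives from deteriorating. Without objective values, or with too few of them, every such method needs $\Omega(MT(1+\sigma^2/\epsilon^2))$ stochastic gradients. So the gain cannot be obtained by a better gradient-only method.

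Several ingredients come from earlier work. Choosing the next gradient from a failed descent test is related to Gilbert's algorithm \cite{gilbert} and to \cite{zhang}. Correcting stored gradients, and the exponent $2/3$ that results, are familiar from finite sums \cite{reddi,ah}. Our trial step is of prox-linear type, as in \cite{zx}, and the tracking estimate is the usual one for momentum \cite{cm}. The lower bounds use hidden vectors \cite{ws}, chain functions \cite{carmon} and Bernoulli noise \cite{arj}. The lower bound $T\sigma^2/\epsilon^2$ alone is due to \cite{arj}.

Section 2 fixes the notation and recalls GML2O. Section 3 describes VGMG, and Section 4 proves the convergence of VGML2O. Section 5 contains the lower bounds, and Section 6 concludes.

\section{Preliminaries}
Let $M\ge2$, $[M]=\{1,\dots,M\}$ and $[a]_+=\max\{a,0\}$, and let $\Delta_M$ be the unit simplex. Inequalities between vectors are componentwise. We consider
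\[
\min_{x\in\R^N}F(x)=(f^1(x),\dots,f^M(x))^T .
\]
\begin{definition}(Pareto criticality)
The criticality measure of $x$ is
\[
\delta(x)=\min_{\lambda\in\Delta_M}\Big\|\sum_{i=1}^M\lambda^i\nabla f^i(x)\Big\| .
\]
The point $x$ is Pareto critical if $\delta(x)=0$.
\end{definition}
Thus $\delta(x)$ is the length of the steepest common descent direction \cite{fs}. If every $\nabla f^i$ is $L$-Lipschitz, then $\delta$ is $L$-Lipschitz, being a minimum of $L$-Lipschitz functions.

We count two kinds of calls. A \emph{gradient call} at $(i,x)$ returns one stochastic gradient $\nabla f^i(x,\xi)$ of one objective, with a fresh sample $\xi$. A \emph{value call} at $x$ returns the exact vector $F(x)$. GML2O uses both kinds.

At iteration $k$, GML2O averages $N_k$ stochastic gradients of each objective at $z_k$ and collects the averages in a matrix $Y_k$. The DSSMG candidate is $x_{k+1}=z_k-\alpha_kd_k$, where $d_k$ is the shortest vector in the convex hull of these averages. The learned candidate is $u_{k+1}=z_k-\alpha_k\mathcal M(Y_k,H_k;\Theta)$, with history $H_k$ and trained parameters $\Theta$. The guard sets
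\begin{equation}\label{guard}
z_{k+1}=\begin{cases}
x_{k+1}&\text{if }\max_i\{f^i(x_{k+1})-f^i(z_k)\}\le\max_i\{f^i(u_{k+1})-f^i(z_k)\},\\
u_{k+1}&\text{otherwise.}
\end{cases}
\end{equation}
Take $\alpha_k=1/k$ and $N_k\ge k^q$ with $q>0$. Under Assumptions \ref{a1} and \ref{a2} below, with all objectives bounded below and with bounded gradients and bounded $Y_k$, \cite[Theorem 4.2]{yyt} states that
\begin{equation}\label{old}
\sum_{k\ge1}k^{-1}\,\E\,\delta(z_k)^2<\infty .
\end{equation}
For the unguarded method with $\alpha_k\le1/(2L)$, \cite[Theorem 1]{chen} gives
\begin{equation}\label{chen}
\sum_{k\le K}\alpha_k\E\,\delta(x_k)^2\le8\Gamma+(4+2M)\sigma^2\sum_{k\le K}\alpha_k/N_k .
\end{equation}
These two results are quoted for comparison only.

\section{VGMG}
VGMG starts at a point $z$ and makes $n$ inner steps. It maintains a point $y_t$, a momentum vector $w_t$ and a table $h_t^1,\dots,h_t^M$ of stored gradients. Its parameters satisfy
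\begin{equation}\label{par}
n\ge M,\qquad \frac8n\le\beta\le n^{-2/3},\qquad \alpha=\frac{\beta}{20L},\qquad\gamma=8\alpha\beta .
\end{equation}
These conditions imply $n\ge512$ and $\beta\le1/64$. A \emph{batch gradient} is the average of $N_B$ gradient calls at the same $(i,x)$.

\textbf{Probe.} One value call shows exactly how every objective responds to the momentum step. The table is used only to correct this step.

\textbf{Test.} A second value call tests the corrected step, which is taken only if all objectives decrease.

\textbf{Sampling.} Two batch gradients are drawn. One updates the momentum. The other belongs to the objective that did worst in the test. Both overwrite their entries in the table, so a bad sample can mislead the analysis at only one later step. This avoids any maximum of $M$ sampling errors.

\begin{algorithm}[h]
\caption{VGMG$(z,n,\beta,N_B)$}\label{alg1}
\begin{algorithmic}
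\STATE $y_0=z$, $w_0=0$, and $h_0^i=$ a batch gradient of $f^i$ at $z$ for each $i\in[M]$
\FOR{$t=0,\dots,n-1$}
\STATE $p_t=y_t-\alpha w_t$ and $c_t=F(p_t)-F(y_t)$
\STATE $\lambda_t\in\arg\max_{\lambda\in\Delta_M}\{\lambda^Tc_t-\frac\gamma2\|\sum_i\lambda^ih_t^i\|^2\}$ and $\bar h_t=\sum_i\lambda_t^ih_t^i$
\STATE $v_t=p_t-\gamma\bar h_t$ and $j_t\in\arg\max_j\{f^j(v_t)-f^j(y_t)\}$
\STATE $D_t=[f^{j_t}(y_t)-f^{j_t}(v_t)]_+$
\STATE $y_{t+1}=v_t$ if $D_t>0$, and $y_{t+1}=y_t$ otherwise
\STATE Draw $i_t$ with distribution $\lambda_t$, and a batch gradient $\hat g_t$ of $f^{i_t}$ at $y_t$
\STATE $m_t=\bar h_t+\hat g_t-h_t^{i_t}$ and $w_{t+1}=(1-\beta)w_t+\beta m_t$
\STATE Overwrite entry $i_t$ by $\hat g_t$, then entry $j_t$ by a new batch gradient of $f^{j_t}$ at $y_t$
\ENDFOR
\RETURN $y_n$
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed measurable rule. Algorithm \ref{alg1} makes $(M+2n)N_B\le3nN_B$ gradient calls and $2n+1$ value calls. Each step solves a quadratic program over the simplex, as DSSMG does. By construction,
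\begin{equation}\label{mono}
f^i(y_{t+1})\le f^i(y_t)-D_t\qquad\text{for all }i\in[M].
\end{equation}

\section{VGML2O}
We first show that the decrease achieved by VGMG controls the criticality measure. The guard then passes this decrease on to the guarded sequence.

\subsection{The fallback update}
\begin{assumption}\label{a1}
For all $i$ and $x$, $\E\nabla f^i(x,\xi)=\nabla f^i(x)$ and $\E\|\nabla f^i(x,\xi)-\nabla f^i(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a2}
Every $\nabla f^i$ is $L$-Lipschitz. At the initial point $z_1$, at least one objective satisfies $f^i(z_1)-\inf f^i\le\Gamma<\infty$.
\end{assumption}

Throughout this subsection both assumptions and (\ref{par}) hold, and $z$ is fixed. Let $\E_t$ denote expectation given everything that precedes the draw of $i_t$. The point $y_{t+1}$ is already determined at that time, and
\[
\E_tm_t=\bar g_t:=\sum_i\lambda_t^i\nabla f^i(y_t).
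\]
By induction on $t$, all points and gradient vectors in the algorithm have finite second moments. Define
\[
\pi_t=\alpha\|w_t\|^2+\frac\gamma2\|\bar h_t\|^2,\qquad
\varrho_t=\|\nabla f^{j_t}(y_t)-h_t^{j_t}\|^2+\|\hat g_t-h_t^{i_t}\|^2,
\]
\[
\Pi=\sum_{t<n}\E\pi_t,\qquad \mathcal R=\sum_{t<n}\E\varrho_t,\qquad\Lambda=\sum_{t<n}\E\|y_{t+1}-y_t\|^2,
\]
\[
\mathcal D=\min_i\{f^i(z)-f^i(y_n)\},\qquad \eta=\beta^2n\sigma^2/N_B .
\]
By (\ref{mono}), $\mathcal D\ge\sum_tD_t\ge0$. Since $\gamma\le\alpha/2$, we have $\|y_{t+1}-y_t\|^2\le2\alpha^2\|w_t\|^2+2\gamma^2\|\bar h_t\|^2\le2\alpha\pi_t$. Hence
\begin{equation}\label{path}
L^2\Lambda/\beta\le L\Pi/10 .
\end{equation}

\begin{lemma}\label{l1}
$\Pi\le2\E\mathcal D+2\gamma\mathcal R$.
\end{lemma}
\pf We drop the index $t$ where possible and write $j=j_t$. Optimality of $\lambda$ on the simplex gives
\[
c^j-\gamma\langle h^j,\bar h\rangle\le\lambda^Tc-\gamma\|\bar h\|^2 .
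\]
Apply the descent lemma at $p$, and use $\|\nabla f^j(p)-\nabla f^j(y)\|\le L\alpha\|w\|$ and $ab\le a^2+b^2/4$. This yields
\begin{align}
-D_t&\le f^j(v)-f^j(y)\le c^j-\gamma\langle\nabla f^j(p),\bar h\rangle+\tfrac12L\gamma^2\|\bar h\|^2\nonumber\\
&\le\lambda^Tc-\gamma\|\bar h\|^2+\gamma\big(\|\nabla f^j(y)-h^j\|+L\alpha\|w\|\big)\|\bar h\|+\tfrac12L\gamma^2\|\bar h\|^2\nonumber\\
&\le\lambda^Tc+\gamma\|\nabla f^j(y)-h^j\|^2+\gamma L^2\alpha^2\|w\|^2-\tfrac\gamma2(1-L\gamma)\|\bar h\|^2.\label{e1}
\end{align}
Let $\omega_t=\frac{\alpha}{2\beta}\|w_t\|^2$. From $w_{t+1}=w+\beta(m-w)$ we get
\[
\E_t\omega_{t+1}-\omega_t\le\alpha\langle w,\bar g\rangle-\alpha\|w\|^2+\tfrac{3\alpha\beta}2\big(\|w\|^2+\|\bar h\|^2+\E_t\|\hat g-h^{i_t}\|^2\big).
\]
The descent lemma at $y$, averaged with the weights $\lambda$, gives $\alpha\langle w,\bar g\rangle\le-\lambda^Tc+\frac12L\alpha^2\|w\|^2$. Also $3\alpha\beta/2=3\gamma/16$. Thus
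\begin{equation}\label{e2}
\E_t\omega_{t+1}-\omega_t\le-\lambda^Tc-\alpha\Big(1-\frac{L\alpha}2-\frac{3\beta}2\Big)\|w\|^2+\frac{3\gamma}{16}\big(\|\bar h\|^2+\E_t\|\hat g-h^{i_t}\|^2\big).
\end{equation}
When we add (\ref{e1}) and (\ref{e2}), the term $\lambda^Tc$ cancels. By (\ref{par}), $L\alpha/2+3\beta/2+\gamma L^2\alpha\le1/2$ and $L\gamma\le1/8$. Therefore
\[
\E_t\omega_{t+1}-\omega_t-D_t\le-\tfrac12\pi_t+\gamma\E_t\varrho_t .
\]
Sum over $t$, take expectations, and use $\omega_0=0\le\omega_n$.\done

\begin{lemma}\label{l2}
$\beta^2\mathcal R\le L\Pi/2+24\eta$.
\end{lemma}
\pf Each table entry at step $t$ has the form $\nabla f^i(y_s)+\zeta$, where $s\le t$ and $\zeta$ is the error of one batch gradient. Put $\Lambda'=\sum_{l<n}\|y_{l+1}-y_l\|^2$, so that $\|y_t-y_s\|^2\le n\Lambda'$. Let $\zeta'_t$, $\zeta''_t$ and $\hat\zeta_t$ be the errors in $h_t^{j_t}$, $h_t^{i_t}$ and $\hat g_t$. Then
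\[
\varrho_t\le5L^2n\Lambda'+2\|\zeta_t'\|^2+3\|\zeta_t''\|^2+3\|\hat\zeta_t\|^2 .
\]
Entries $i_t$ and $j_t$ are overwritten at step $t$. So a given batch error occurs as $\zeta'_t$ or $\zeta''_t$ for at most one $t$, and as $\hat\zeta_t$ for at most one $t$. Its total coefficient in $\sum_t\varrho_t$ is at most $8$. There are at most $3n$ batches, and each error has mean square at most $\sigma^2/N_B$. Hence
\[
\mathcal R\le5L^2n^2\Lambda+24n\sigma^2/N_B .
\]
Multiply by $\beta^2$, and use $\beta^2n^2\le1/\beta$ and (\ref{path}).\done

\begin{theorem}\label{t1}
The points generated by Algorithm \ref{alg1} satisfy
\[
\delta(z)^2\le100\,(L\,\E\mathcal D+10\eta),\qquad
\beta\sum_{t<n}\E\,\delta(y_t)^2\le400\,(L\,\E\mathcal D+10\eta).
\]
\end{theorem}
\pf Put $Z=L\E\mathcal D+10\eta$ and $\Sigma=\beta\sum_{t<n}\E\delta(y_t)^2$. Since $2\gamma L=0.8\beta^2$, Lemmas \ref{l1} and \ref{l2} give $L\Pi\le2L\E\mathcal D+0.4L\Pi+19.2\eta$. Hence
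\begin{equation}\label{e3}
L\Pi\le\tfrac{10}3Z .
\end{equation}
Let $\mu_0\in\Delta_M$ attain $\delta(z)$, and set
\[
\mu_{t+1}=(1-\beta)\mu_t+\beta\lambda_t,\qquad e_t=w_t-\sum_i\mu_t^i\nabla f^i(y_t).
\]
Then $\|e_0\|=\delta(z)$ and $\delta(y_t)\le\|w_t\|+\|e_t\|$. Moreover,
\[
e_{t+1}=(1-\beta)e_t-\sum_i\mu_{t+1}^i\big(\nabla f^i(y_{t+1})-\nabla f^i(y_t)\big)+\beta(m_t-\bar g_t).
\]
The first two terms are determined before $i_t$ is drawn. The last has conditional mean zero, and $\E_t\|m_t-\bar g_t\|^2\le\E_t\|m_t-\bar h_t\|^2\le\E_t\varrho_t$. By convexity of the squared norm,
\[
\E_t\|e_{t+1}\|^2\le(1-\beta)\|e_t\|^2+\frac{L^2}\beta\|y_{t+1}-y_t\|^2+\beta^2\E_t\varrho_t .
\]
Summing and using (\ref{path}) and Lemma \ref{l2}, we obtain $\beta\sum_{t<n}\E\|e_t\|^2\le\delta(z)^2+0.6L\Pi+24\eta$. Also $\beta\sum_{t<n}\E\|w_t\|^2\le\beta\Pi/\alpha=20L\Pi$. Therefore
\begin{equation}\label{e4}
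\Sigma\le2\delta(z)^2+41.2L\Pi+48\eta .
\end{equation}
Let $n_0=\lceil8/\beta\rceil\le\min\{n,9/\beta\}$. As $\delta$ is $L$-Lipschitz, $\delta(z)^2\le2\E\delta(y_t)^2+2L^2n_0\Lambda$ for $t<n_0$. Averaging over these $t$ and using (\ref{path}) gives
\begin{equation}\label{e5}
\delta(z)^2\le\Sigma/4+1.8L\Pi .
\end{equation}
By (\ref{e3})--(\ref{e5}), $\Sigma\le90L\Pi+96\eta\le310Z$. Then (\ref{e5}) gives $\delta(z)^2\le84Z$.\done

\subsection{The guarded method}
VGML2O is GML2O with the fallback replaced by VGMG. The learned candidate may be any measurable function of what has been observed, and it may be arbitrarily far from $z_k$. For example, it may be the candidate of \cite{yyt}, with $Y_k$ the initial table of Algorithm \ref{alg1}.

\begin{algorithm}[h]
\caption{VGML2O}\label{alg2}
\begin{algorithmic}
\REQUIRE $z_1$, parameters satisfying (\ref{par}), deterministic batch sizes $N_k\ge1$
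\FOR{$k=1,2,\dots$}
\STATE $x_{k+1}=\mathrm{VGMG}(z_k,n,\beta,N_k)$, with inner points $y_{k,0},\dots,y_{k,n}$
\STATE Obtain $u_{k+1}$ from the learned optimizer
\STATE Choose $z_{k+1}$ by the guard (\ref{guard})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and put $\eta_k=\beta^2n\sigma^2/N_k$. For every learned optimizer, Algorithm \ref{alg2} satisfies $F(z_{k+1})\le F(z_k)$ for all $k$, and
\begin{gather}
\sum_{k=1}^\infty\E\big[\delta(z_k)^2-1000\eta_k\big]_+\le100L\Gamma,\label{m1}\\
\frac1{nK}\sum_{k=1}^K\sum_{t<n}\E\,\delta(y_{k,t})^2\le\frac{400L\Gamma}{\beta nK}+\frac{4000\beta\sigma^2}K\sum_{k=1}^K\frac1{N_k}.\label{m2}
\end{gather}
If $N_k\to\infty$ or $\sigma=0$, then $\delta(z_k)\to0$ almost surely and in mean square, and almost surely every cluster point of $(z_k)$ is Pareto critical. If $N_k\ge k^q$, then $\sum_kk^{-\theta}\E\delta(z_k)^2<\infty$ for every $\theta\ge0$ with $\theta>1-q$.
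\end{theorem}
\pf Let $\mathcal D_k=\min_i\{f^i(z_k)-f^i(x_{k+1})\}\ge0$. The guard gives $f^i(z_{k+1})\le f^i(z_k)-\mathcal D_k$ for every $i$. This proves monotonicity and, by Assumption \ref{a2}, $\sum_k\mathcal D_k\le\Gamma$.

Let $\mathcal F_k$ be the history before iteration $k$. Theorem \ref{t1}, applied conditionally, gives
\[
\big[\delta(z_k)^2-1000\eta_k\big]_+\le100L\,\E[\mathcal D_k\mid\mathcal F_k].
\]
Summing proves (\ref{m1}). The second bound of Theorem \ref{t1} gives (\ref{m2}) in the same way.

By (\ref{m1}), the terms $[\delta(z_k)^2-1000\eta_k]_+$ tend to zero almost surely and in mean. If $\eta_k\to0$, so does $\delta(z_k)^2$, and continuity of $\delta$ gives the claim on cluster points. Finally, $\sum_kk^{-\theta}\E\delta(z_k)^2\le100L\Gamma+1000\sum_kk^{-\theta}\eta_k$, which is finite if $\theta+q>1$.\done

\begin{remark}
The case $\theta=1$ is (\ref{old}). With $n=\max\{M,512\}$ and $\beta=8/n$, an iteration uses $O(MN_k)$ gradient calls, as in GML2O, and $\eta_k\le64\sigma^2/(MN_k)$. Up to absolute constants, the noise term is smaller than the one in (\ref{chen}) by a factor $M^2$.
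\end{remark}

\begin{corollary}\label{cor}
Let $T=L\Gamma/\epsilon^2\ge1$. For suitable parameters and every learned optimizer, a uniformly chosen inner point $\hat y$ of Algorithm \ref{alg2} satisfies $F(\hat y)\le F(z_1)$ and $\E\delta(\hat y)^2\le\epsilon^2$ after
\[
O\big(M+T(M^{2/3}+\sigma^2/\epsilon^2)\big)
\]
gradient and value calls, with $N_k\equiv1$. If $T\ge M^{1/3}$, the same order of gradient calls is achieved with only $O(M^{2/3}T)$ value calls.
\end{corollary}
\pf Let $\bar M=\max\{M,1000\}$, $\beta=\min\{\bar M^{-2/3},\epsilon^2/(8000\sigma^2)\}$ and $n=\max\{\bar M,\lceil8/\beta\rceil\}$. Since $\beta\le1/100$, we have $\beta^3\lceil8/\beta\rceil^2\le\beta(8+\beta)^2<1$, so (\ref{par}) holds. With $K=\lceil800T/(\beta n)\rceil$, both terms in (\ref{m2}) are at most $\epsilon^2/2$. The number of calls is $O(nK)=O(M+T/\beta)$.

For the second claim take $n=\bar M$, $\beta=\bar M^{-2/3}$ and $N_k=1+\lfloor8000\beta\sigma^2/\epsilon^2\rfloor$, and define $K$ by the same formula. There are $O(nK)=O(M^{2/3}T)$ value calls and $O(nKN_k)$ gradient calls.\done

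\section{Lower bounds}
Since $\delta\le\|\nabla f^1\|$, criticality alone can be reached by ignoring all objectives but one. A lower bound must therefore account for what the guard protects.

Consider a randomized adaptive algorithm that starts at $X^0=0$ and makes at most $Q_G$ gradient calls and $Q_F$ value calls. Let $X^1,X^2,\dots$ be the points of its successive gradient calls. Value calls may be made anywhere. A new output point counts as one more gradient call.

\begin{definition}(Deterioration)
The total deterioration of a run is
\[
\mathcal V=\sum_{s\ge0}\Big[\max_i\{f^i(X^{s+1})-f^i(X^s)\}\Big]_+ .
\]
The run \emph{succeeds} if $\mathcal V\le\Gamma$ and $\delta(X^s)\le\epsilon$ for some $s\ge1$.
\end{definition}

Algorithm \ref{alg2} has $\mathcal V=0$ if the learned optimizer proposes only points with $F(u_{k+1})\le F(x_{k+1})$, for instance $u_{k+1}=x_{k+1}$. By Corollary \ref{cor} with $\epsilon/2$ and Markov's inequality, it then succeeds with probability at least $3/4$. The definition also suits the original GML2O. For $\alpha_k\le1/L$, a DSSMG step raises no objective by more than $\alpha_k/2$ times the largest squared batch error. So $\E\mathcal V\le\frac12M\sigma^2\sum_k\alpha_k/N_k$, which is below the noise term of (\ref{chen}).

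\begin{theorem}\label{t3}
There are absolute constants $c,C>0$ with the following property. Let $M\ge2$, $\sigma\ge0$ and $T=L\Gamma/\epsilon^2\ge C$. Suppose that either
\begin{itemize}
\item[(a)] $Q_G\le c\,(M+T(M^{2/3}+\sigma^2/\epsilon^2))$ and $Q_F<\infty$, or
\item[(b)] $Q_G\le c\,MT(1+\sigma^2/\epsilon^2)$ and $Q_F\le c\,T$.
\end{itemize}
Then there is a dimension $N$ in which every algorithm with these budgets succeeds with probability at most $1/4$ on some problem satisfying Assumptions \ref{a1} and \ref{a2}.
\end{theorem}

\subsection{A hidden chain}
\textbf{Normalization.} For an integer $U\ge1$ and $p\in(0,1]$ we construct random problems with $L_0$-Lipschitz gradients, variance at most $C_1^2(1-p)/p$, and $f^1(0)-\inf f^1\le C_0U$. Here $L_0,C_0,C_1$ are absolute constants. We show that the event
\[
\mathcal S=\big\{\mathcal V\le2C_0U\ \text{ and }\ \min_{s\ge1}\delta(X^s)\le1/4\big\}
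\]
has probability at most $1/4$. By averaging, the same holds for one fixed problem.

To obtain the theorem, replace each $f^i(X)$ by $(L\tau^2/L_0)f^i(X/\tau)$ with $\tau=4\epsilon L_0/L$. This multiplies gradients by $4\epsilon$ and values by $16L_0\epsilon^2/L$. Take
\[
U=\Big\lfloor\frac{T}{16L_0C_0}\Big\rfloor,\qquad \frac1p=1+\frac{\sigma^2}{16C_1^2\epsilon^2}.
\]
Then both assumptions hold, and success implies $\mathcal S$.

\textbf{The chain.} Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le S'\le3/2$, and $S'\ge1$ on $[5/16,1/2]$. Fix a smooth function $W\ge0$ with compact support in $(-3,4)$ and $W'\ge1$ on $[-2,2]$. Put
\[
A=1+\max|W'|,\qquad C_0=18A+\max W,\qquad\kappa=100C_0,\qquad\rho=1+12C_0U .
\]
The chain has $J$ \emph{links} with coordinates $x_1,\dots,x_J$ and lengths $\ell_j\ge4$, where $\sum_j(\ell_j+2)\le18U$. Define
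\begin{gather*}
\psi_j(t)=A\min\{1,[|t|-1]_+,[\ell_j+2-t]_+\},\qquad
G_j(x)=S\Big(1-\sum_{l<j}[\ell_l+1-x_l]_+^2\Big),\\
\varphi(x)=-\sum_j\int_0^{x_j}\psi_j(t)\,dt-\sum_jG_j(x)W(x_j).
\end{gather*}

\begin{lemma}\label{l3}
(i) $\nabla\varphi$ is Lipschitz with an absolute constant, and $\varphi(0)-\inf\varphi\le C_0U$.

(ii) If $j$ is the first link with $x_j<\ell_j+1$, then $\partial_j\varphi(x)\le-1$.

(iii) If $|x_j|\le1$, then $\partial_j\varphi(x)=-G_j(x)W'(x_j)$. This vanishes unless $x_l>\ell_l$ for all $l<j$.
\end{lemma}
\pf (i) The sum of squares in $G_j$ has a $2$-Lipschitz gradient, whose norm is at most $2$ wherever the sum is at most $1$. Hence $G_j$ and $\nabla G_j$ are Lipschitz with absolute constants. On the support of $G_j$ we have $x_l\ge4$ for all $l<j$. So the functions $G_j(x)W(x_j)$ have disjoint closed supports, and locally at most one of them is nonzero. The first sum in $\varphi$ is separable, with $A$-Lipschitz derivatives. Finally, $\varphi(0)\le0$ and $\varphi\ge-18AU-\max W$.

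(ii) Here $G_j(x)=1$. Every $G_l$ is nondecreasing in $x_j$, and $W\ge0$. Thus $\partial_j\varphi\le-\psi_j(x_j)-W'(x_j)$. If $|x_j|\le2$, then $W'(x_j)\ge1$. Otherwise $\psi_j(x_j)=A$.

(iii) Here $\psi_j(x_j)=0$, and $G_l$ vanishes near $x$ for all $l>j$.\done

\textbf{Hiding the coordinates.} Besides the links we use finitely many \emph{private} coordinates. For each coordinate $\nu$, link or private, take a copy of $\R^D$ and an independent uniformly random unit vector $a_\nu$ in it. The space $\R^N$ is the product of these copies. For $X=(X_\nu)$ put $x_\nu=\langle a_\nu,X_\nu\rangle$. The objectives are
\begin{equation}\label{inst}
f^i(X)=\varphi(x)+r^i(X)+\tfrac14\big(\sqrt{1+\|X\|^2}-1\big),\qquad r^1=0,
\end{equation}
where each $r^i$ depends on $X$ only through $x$ and $\|X\|$.

Each gradient call has an independent coin $\xi\in\{0,1\}$ with mean $p$. Its answer will be a multiple of $X$ plus a combination of the $a_\nu$, with coefficients that depend on the hidden vectors only through $x$. We say that the call \emph{discloses} $\nu$ if the coefficient of $a_\nu$ is nonzero. A coordinate is \emph{hidden} at a call if no earlier call disclosed it.

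\begin{lemma}\label{l4}
Let $P\ge1$. If $D$ is large enough, the following holds with probability at least $7/8$: at every call with $\|X\|\le2\rho$, every hidden coordinate satisfies $|x_\nu|\le1/(16P)$.
\end{lemma}
\pf Let $Q=Q_F+Q_G<D$. Fix $\nu$ and condition on all randomness other than $a_\nu$. Until $\nu$ is disclosed, the answers depend on $a_\nu$ only through its inner products with the queried vectors $X_\nu$.

Apply the Gram--Schmidt process to these vectors. If a query brings no new direction, or if $\nu$ has been disclosed, add a new direction by a fixed rule. We obtain orthonormal vectors $o_1,\dots,o_Q$, where $o_s$ is determined by $\langle a_\nu,o_1\rangle,\dots,\langle a_\nu,o_{s-1}\rangle$. By induction and rotation invariance, given these numbers, the remaining component of $a_\nu$ is uniform on a sphere of radius at most $1$ in a space of dimension $D-s+1$. Hence
\[
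\E\sum_{s\le Q}\langle a_\nu,o_s\rangle^2\le\frac Q{D-Q}.
\]
A violation for $\nu$ forces this sum to exceed $(32P\rho)^{-2}$. Markov's inequality and a union bound over $\nu$ finish the proof.\done

Call a run, or an initial part of it, \emph{regular} if the conclusion of Lemma \ref{l4} holds and all its gradient calls have $\|X\|\le\rho$. Both constructions will have two properties.
\begin{itemize}
\item[(H1)] In a regular run, a call can disclose a hidden link $j$ only if $\partial_j\varphi(x)\ne0$.
\item[(H2)] For $\|X\|\le\rho$ and each link $j$, there is a direction $v$, equal to $a_j$ plus a combination of private vectors, with $\|v\|\le\sqrt2$ and $\langle\nabla r^i(X),v\rangle\le0$ for all $i$.
\end{itemize}
Let $t_j$ be the number of the first gradient call that discloses link $j$. Call link $j<J$ \emph{harmful} if $r^i(X^{t_{j+1}})-r^i(X^{t_j})\ge\kappa/8$ for some $i$.

\begin{lemma}\label{l5}
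Assume (H1) and (H2). In a regular run, $t_1<t_2<\cdots$, and at call $t_j$
\begin{equation}\label{chk}
x_l>\ell_l\quad(l<j),\qquad|x_l|\le1\quad(l\ge j).
\end{equation}
If $\mathcal S$ and the conclusion of Lemma \ref{l4} hold, then the run is regular, link $J$ is disclosed, and fewer than $U/4$ links are harmful.
\end{lemma}
\pf By (H1) and Lemma \ref{l3}(iii), the first disclosure of link $j$ requires $x_l>\ell_l$ for all $l<j$. These links were then disclosed earlier. This gives the order and (\ref{chk}).

On $\mathcal S$ we have $f^1(X^s)\le f^1(0)+2C_0U$. So the last term of (\ref{inst}) is at most $3C_0U$, and $\|X^s\|\le\rho$. The run is therefore regular.

Suppose that link $J$ is hidden at $X^s$. Then there is a first link $j$ with $x_j<\ell_j+1$. The last term of (\ref{inst}) has gradient norm at most $1/4$. By Lemma \ref{l3}(ii) and (H2), $\langle\nabla f^i(X^s),v\rangle\le-1+\|v\|/4$ for all $i$. Hence $\delta(X^s)\ge1/\sqrt2-1/4>1/4$. So $\mathcal S$ requires that link $J$ be disclosed.

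Split the run at the calls $t_j$. On each piece, the deterioration is at least the change of any one objective between the endpoints. Use $f^i=f^1+r^i$ with a suitable $i$ on the pieces that belong to harmful links, and use $f^1$ on the others. If $h$ links are harmful, then
\[
\mathcal V\ge f^1(X^{t_J})-f^1(0)+\kappa h/8\ge-C_0U+\kappa h/8 .
\]
For $h\ge U/4$ this exceeds $2C_0U$.\done

\subsection{Proof of Theorem \ref{t3}(a)}
The idea is that each link harms a whole group of objectives, unless the algorithm has learned a private direction for every member of the group. These directions are replaced from block to block.

Let $m=M-1$. If $U^3\ge m$, take $P=R=\lfloor m^{1/3}\rfloor$ and $B=\lfloor U/R\rfloor$. Otherwise take $B=1$, $R=U$ and $P=\lfloor\sqrt{m/U}\rfloor$. In both cases
\begin{equation}\label{cnt}
RP^2\le m,\qquad U/2\le BR\le U,\qquad(B-1)P\le U,\qquad BRP^2\ge(m+Um^{2/3})/16 .
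\end{equation}
The chain consists of $B$ blocks. Block $b$ has $R$ links $j(b,1),\dots,j(b,R)$ of length $4$, and is followed by one separating link. The first $B-1$ separators have length $P+3$, and the last has length $4$. Then $\sum_j(\ell_j+2)=6BR+6+(B-1)(P+5)\le18U$.

For $2\le b\le B$, let $s_b$ be the coordinate of the separator before block $b$, and put $\phi_b=S((s_b-1)/P)$. Put $\phi_1=1$ and $\phi_{B+1}=0$. Choose $R$ disjoint groups of $P^2$ indices in $\{2,\dots,M\}$. For $i$ in group $g$, introduce private coordinates $x_{b,i}$ and set
\[
r^i=-\kappa P^2\sum_{b=1}^B\Big[\phi_{b+1}+(1-\phi_{b+1})\,\phi_b\,S\Big(\frac12+\frac{x_{b,i}}P-\frac{S(x_{j(b,g)}-1)}{4P^2}\Big)\Big].
\]
For all other $i$, set $r^i=0$. Each factor inside the brackets takes values in $[0,1]$, and its gradient has norm $O(1/P)$ and Lipschitz constant $O(1/P^2)$. Each coordinate occurs in at most two brackets. So $\nabla r^i$ is Lipschitz with an absolute constant.

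The oracle returns $\nabla f^i(X)$ with one change. If $j$ is the first link with $|x_j|\le1$, the coefficient of $a_j$ is multiplied by $\xi/p$. Whenever $|x_j|\le1$ we have $\partial_jr^i=0$. This proves (H1). By Lemma \ref{l3}(iii) it also shows that the modified coefficient is at most $A$ in absolute value, so the variance is at most $A^2(1-p)/p$. The oracle is unbiased.

We check (H2). Each bracket is nondecreasing in $\phi_b$ and $\phi_{b+1}$, so $v=a_j$ works for a separator. For $j=j(b,g)$ take
\[
v=a_j+\frac{S'(x_j-1)}{4P}\sum_{i\in\text{group }g}a_{b,i}.
\]
Every $r^i$ has derivative zero along $v$, and $\|v\|^2\le1+9/64$.

By (\ref{cnt}) and $J\ge U/2$, hypothesis (a) with $c$ small implies that $Q_G\le J/(8p)$ or $Q_G\le BRP^2/2$.

Suppose that $Q_G\le J/(8p)$. By (\ref{chk}), at call $t_j$ link $j$ is the first link with $|x_j|\le1$, so this call has coin $1$. Disclosing link $J$ thus takes $J$ coins equal to $1$. This has probability at most $pQ_G/J\le1/8$. Lemmas \ref{l4} and \ref{l5} give $\Pr(\mathcal S)\le1/4$.

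Suppose that $Q_G\le BRP^2/2$, and consider a regular run that discloses link $J$. Let $I_b$ consist of the gradient calls after the disclosure of the separator before block $b$ (all calls from the start if $b=1$), up to and including the disclosure of the separator after it. The sets $I_b$ are disjoint. So for at least $BR/2\ge U/4$ pairs $(b,g)$, some objective $i$ of group $g$ receives no call in $I_b$.

Fix such $b,g,i$ and put $j=j(b,g)$. Only a call to $f^i$ with $\phi_b>0$ can disclose $(b,i)$, and $\phi_b=0$ before $I_b$. Hence $|x_{b,i}|\le1/(16P)$ at calls $t_j$ and $t_{j+1}$. By (\ref{chk}), at both calls $\phi_{b'}=1$ for $b'\le b$ and $\phi_{b'}=0$ for $b'>b$. The value $S(x_j-1)$ is $0$ at the first call and $1$ at the second. Therefore
\[
r^i(X^{t_{j+1}})-r^i(X^{t_j})\ge\kappa P^2\Big[S\Big(\frac12-\frac1{16P^2}\Big)-S\Big(\frac12-\frac3{16P^2}\Big)\Big]\ge\frac\kappa8 .
\]
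At least $U/4$ links are harmful, so Lemmas \ref{l4} and \ref{l5} give $\Pr(\mathcal S)\le1/8$.\done

\subsection{Proof of Theorem \ref{t3}(b)}
Now each odd link harms one unknown objective. A value call can identify this objective, but gradient calls must search for it through the noise.

Take $J=2U$ links of length $4$, $P=1$ and $m=M-1$. For each odd $j$, introduce a private coordinate $x_j'$ with vector $a'_j$, and an independent uniform index $i_j\in\{2,\dots,M\}$. Set
\[
\chi_j(x)=\kappa\,S(x_j-x_j'-2)\big(1-S(x_{j+1}-1)\big),\qquad
\vartheta(X)=1-S(\|X\|/\rho-1),\qquad
r^i=\vartheta\sum_{j:\,i_j=i}\chi_j .
\]
The $\chi_j$ depend on disjoint sets of coordinates. So their sum is $O(U)$, and its gradient has norm $O(\sqrt U)$ and Lipschitz constant $O(1)$. The gradient of $\vartheta$ has norm $O(1/\rho)$ and Lipschitz constant $O(1/\rho^2)$, and $\rho\ge U$. Hence $\nabla r^i$ is Lipschitz with an absolute constant. Note that $\vartheta=1$ and $\nabla\vartheta=0$ for $\|X\|\le\rho$, and that $\vartheta=0$ for $\|X\|\ge2\rho$.

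Let $j^*$ be the last link with $|x_{j^*}|>1$, if there is one. The oracle returns $\nabla f^i(X)$, except that the summand $\vartheta\nabla\chi_{j^*}$, if present, is multiplied by $\xi/p$. It is unbiased, with variance $O((1-p)/p)$.

If $x_j\le1$ and $|x_j'|\le1/16$, then $\chi_j$ vanishes near $x$. So in a regular run $x'_j$ stays hidden as long as link $j$ does, and $\chi_j$ contributes nothing during that time. Also $\partial_{j+1}\chi_j=0$ when $|x_{j+1}|\le1$. This proves (H1). For (H2), take $v=a_j+a_j'$ if $j$ is odd and $v=a_j$ if $j$ is even.

Stop the run just before the first call that would violate regularity. For odd $j$, let the window $I_j$ consist of all calls of either kind after $t_j$, up to and including $t_{j+1}$ or until the run stops. The windows are disjoint. A \emph{hit} is a gradient call in $I_j$ to objective $i_j$ with coin $1$.

During $I_j$ all links beyond $j$ are hidden. So while $x_j'$ is hidden, at each gradient call either $\chi_j$ vanishes near $x$ or $j^*=j$. It follows that, before the first hit, no answer to a gradient call involves $\chi_j$, and $x_j'$ stays hidden.

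Suppose that $t_{j+1}$ exists and $I_j$ has no hit. By (\ref{chk}), all $\chi_l$ vanish at call $t_j$, while $\chi_j=\kappa$ at call $t_{j+1}$. All $\chi_l$ are nonnegative, so link $j$ is harmful. By Lemma \ref{l5}, if $\mathcal S$ and the conclusion of Lemma \ref{l4} hold, more than $3U/4$ windows contain a hit.

A window with a hit is of one of three types.
\begin{enumerate}
\item It contains a value call. There are at most $Q_F$ such windows.
\item It contains more than $m/128$ gradient calls with coin $1$. The expected number of such windows is at most $128pQ_G/m$.
\item It contains no value call, and a hit occurs among its first $\lfloor m/128\rfloor$ gradient calls with coin $1$.
\end{enumerate}
To bound the third type, fix $j$ and condition on all randomness other than $i_j$. Compare the run with the one in which $\chi_j$ is deleted from the problem. The latter does not depend on $i_j$.

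The two runs agree before $I_j$, because at each call either $\vartheta=0$ or $\chi_j$ vanishes near $x$. Within $I_j$ they agree up to the first hit or value call. So the third type requires $i_j$ to lie in a fixed set of at most $m/128$ indices. This has probability at most $1/128$.

With $c$ small, hypothesis (b) gives $Q_F\le U/128$ and $128pQ_G/m\le U/64$. The expected number of windows with a hit is then at most $U/32$. By Markov's inequality and Lemma \ref{l4}, $\Pr(\mathcal S)\le1/24+1/8<1/4$.\done

\begin{remark}
In both constructions every objective is bounded below and all stochastic gradients are bounded, as \cite{yyt} requires, although these bounds depend on the parameters. In (b), every objective has initial gap at most $\Gamma$. In (a), this is guaranteed only for the smallest gap, as in Assumption \ref{a2} and in (\ref{chen}).
\end{remark}

\section{Conclusion}
We replaced the fallback of GML2O by a method that uses objective values to choose which gradients to sample, and we left the guard unchanged. For every learned optimizer, the guarded sequence is monotone in all objectives, and its criticality measure tends to zero almost surely as soon as the batch size tends to infinity. Among methods with total deterioration at most $\Gamma$, the optimal number of stochastic gradients is $\Theta(M+T(M^{2/3}+\sigma^2/\epsilon^2))$. With $o(T)$ value calls it is $\Omega(MT(1+\sigma^2/\epsilon^2))$.

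The results have limits. Like GML2O, the method needs exact objective values, and we count the whole vector $F(x)$ as one call. The constants are large, and we report no experiments. We do not claim that the iterates converge to a single point. Two questions remain open. The first is the least number of value calls that gives the optimal gradient complexity; for $T\ge M^{1/3}$ and large $M$, it lies between the orders $T$ and $M^{2/3}T$. The second is whether the exponent $2/3$ remains optimal when every objective has initial gap at most $\Gamma$.

\end{document}
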